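# On the Local Cost Structure of the Adjacent Quadratic Shortest Path Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adjacent Quadratic Shortest Path Problem asks for a cheapest simple path in a directed graph with non-negative costs on arcs and on pairs of consecutive arcs. It is easy on acyclic graphs and inapproximable in general unless P = NP. We ask which interaction costs make it tractable on *all* digraphs. We answer this for every fixed finite set of cost matrices, where each node uses an arbitrary non-negative multiple of one of them. There are four cases: the problem reduces to finding a cheapest walk; it does not, but is strongly polynomial; it is NP-hard and has a polynomial-time approximation scheme, but no efficient one unless FPT = W[1]; or it is NP-hard to approximate within any factor. The main algorithm solves the problem on $n$ nodes in $2^{O(k)}n^{O(1)}$ operations if, at each node, the costs of crossing that node differ by a factor of at most $k$. This dependence on $k$ is optimal under the Exponential Time Hypothesis.

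**Keywords:** Shortest Path Problem, Quadratic 0–1 optimization, Turn costs, Complexity classification

## 1 Introduction

In many networks the cost of crossing a node depends on the arcs by which it is entered and left. Turn penalties and reload costs [2] are the standard examples. Rostami, Malucelli, Frey and Buchheim [13] introduced the Adjacent Quadratic Shortest Path Problem (AQSPP) as a common model, and proposed to solve it by a shortest path computation in a graph whose nodes are the original arcs.

That computation finds a cheapest *walk*, which may run around a cycle to avoid an expensive turn. Hu and Sotirov [7] pointed this out. They and Rostami et al. [12] proved that the AQSPP is inapproximable unless P = NP. Polynomial algorithms are known for acyclic and series-parallel graphs [12]. Vilela et al. [15] showed that the walk method is correct if no cycle is cheaper than the turn it avoids.

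More is known when turns are forbidden instead of priced. Szeider [14] classified the local structures for which the existence of a feasible path in an undirected graph is easy to decide. Bellitto et al. [3] showed that finding a feasible path is fixed-parameter tractable in its total detour.

In this paper we leave the digraph unrestricted and ask which local cost matrices make the AQSPP tractable. To our knowledge this has not been studied. The answer (Theorem 1) is obtained by comparing each matrix entry with the minima of its row and column. Two of the four cases lie strictly between the known extremes. In particular, the polynomial solvability asserted in [13] does hold on all digraphs if, for example, all costs lie in $\{1,\dots,10\}$, although the walk method fails on such instances. Our exact algorithm also covers the detour problem of [3] as a special case.

We use several known ideas. Hardness comes from two interlocking paths, as in [6, 7, 14]. Forbidding only short cycles is familiar from pricing algorithms [9]. Pruning a table of paths with random-like node sets goes back to color-coding [1, 11], and a related pruning is applied to locally constrained walks in [5]. The new difficulty is that different nodes may have costs of unrelated magnitudes, so that no single notion of a short cycle exists.

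## 2 Problem formulation and complexity

Let $G=(V,A)$ be a digraph with $n$ nodes and no loops or parallel arcs. We assume that no arc enters the source $s$, no arc leaves the target $t$, and $t$ is reachable from $s$. We are given rational costs $c_a\ge0$ for arcs and $q_{ab}\ge0$ for consecutive arcs $a,b$. The AQSPP asks for a simple $s$–$t$ path of minimum total cost $z^*$. Such a path never uses two antiparallel arcs, so we may treat these pairs like any other.

Add a dummy arc entering $s$ and one leaving $t$, with zero linear and interaction costs. A *passage* through $v$ is a pair $(a,b)$ in which $a$ enters $v$ and $b$ leaves $v$. Its cost is
$$p(a,b)=q_{ab}+\tfrac12(c_a+c_b).$$
A *walk* is a sequence of passages, called its *visits*, each starting with the arc on which the previous one ends. Visit $i$ is the passage $(a_i,b_i)$ through the node $v_i$ and has cost $p_i$. A walk is a *path* if the $v_i$ are distinct. For an $s$–$t$ path $P$, the sum $p(P)=\sum_i p_i$ is its objective value.

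Our algorithms work with arbitrary non-negative passage costs. Running times count arithmetic operations and comparisons on numbers of polynomial length. ETH denotes the Exponential Time Hypothesis [8].

**Definition 1.** Let $\Gamma$ be a non-empty finite set of non-negative rational matrices. An instance of AQSPP($\Gamma$) has arbitrary linear costs $c\ge 0$. At each node $v\ne s,t$ it specifies a matrix $M\in\Gamma$, a multiplier $\mu_v\ge0$, a row $x(a)$ for each entering arc and a column $y(b)$ for each leaving arc. Then $q_{ab}=\mu_vM_{x(a)y(b)}$.

**Definition 2.** A *trap* is a matrix entry that exceeds the sum of its row minimum and its column minimum. Its *type* is 1, 2 or 3 according to whether none, one or both of these minima are zero. The type of $\Gamma$ is the largest type of a trap in its matrices, or 0 if there is no trap.

For example, the following matrices have types 0, 1, 2 and 3:
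$$\begin{pmatrix}1&2\\2&1\end{pmatrix},\quad\begin{pmatrix}1&3\\3&1\end{pmatrix},\quad\begin{pmatrix}0&2\\2&1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

**Theorem 1.** *Fix $\Gamma$.*

- *Type 0: a cheapest $s$–$t$ walk always has cost $z^*$ and yields an optimal path. This fails for every other type.*
- *Type 1: AQSPP($\Gamma$) is solvable in strongly polynomial time.*
- *Type 2: AQSPP($\Gamma$) is NP-hard. For $0<\varepsilon\le\frac12$, it can be approximated within $1+\varepsilon$ in time $(n/\varepsilon)^{O(\lambda)}$, where $\lambda=\log_2(1/\varepsilon)$. Time $f(\varepsilon)n^{O(1)}$ is impossible unless FPT = W[1], and time $f(\varepsilon)n^{o(\lambda/\log\lambda)}$ is impossible under ETH, for any computable $f$.*
- *Type 3: deciding whether $z^*=0$ is strongly NP-hard.*

The proof is completed in Section 5. The algorithms use $\Gamma$ only through the following property.

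**Definition 3.** The *excess* of two passages $(a,b),(a',b')$ through the same node is
$$\Delta=p(a,b')-p(a,b)-p(a',b').$$
For an integer $k\ge0$, an instance is *$k$-tame* if always $\Delta\le k\min\{p(a,b),p(a',b')\}$. It is *weakly $k$-tame* if this holds with the maximum in place of the minimum.

At $s$ and $t$ the excess is never positive.

**Lemma 1.** *Let the integer $K\ge1$ bound the ratio of any two positive entries in $\Gamma$. Instances of AQSPP($\Gamma$) are $0$-tame for type 0, $K$-tame for type 1, and weakly $K$-tame for type 2.*

*Proof.* Let the two passages use the entries $M_{xy}$ and $M_{x'y'}$ at node $v$. As linear costs are non-negative, $\Delta\le\mu_v(M_{xy'}-M_{xy}-M_{x'y'})$. So $\Delta>0$ implies that $M_{xy'}$ is a trap. Then both of $M_{xy},M_{x'y'}$ are positive for type 1, and at least one is positive for type 2. A passage using a positive entry costs at least $\mu_vM_{xy'}/K\ge\Delta/K$. □

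All our lower bounds come from one construction. It starts from a binary constraint satisfaction problem (CSP) with domain $\{1,\dots,N\}$ and $m$ constraints. This problem is NP-hard, and W[1]-hard with parameter $m$, since it contains the clique problem. Under ETH it cannot be solved in time $f(m)N^{o(m/\log m)}$ [10, Corollary 6.3]. Under ETH there is also a constant $c_0>0$ such that the case $N=3$ cannot be solved in time $O(2^{c_0m})$ [8].

Each of the $2m$ occurrences of a variable in a constraint receives an *upper* and a *lower layer*. The two occurrences in constraint $j$ receive the layers $4j-3,4j-2$ and $4j-1,4j$. Layer $i$ consists of the *crossings* $w_{i,1},\dots,w_{i,N}$. The graph $G$ is the union of two acyclic graphs $F_1$ and $F_2$, which share only the crossings and one further node $o$.

The graph $F_2$ contains a private path $w^-_{i,u}\to w_{i,u}\to w^+_{i,u}$ for each crossing, and all arcs $o\to w^-_{1,u}$ and $w^+_{4m,u}\to t$. It contains the arc $w^+_{i,u}\to w^-_{i+1,u'}$ in three cases:

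- $i$ is odd and $u=u'$;
- $i=4j-2$ and constraint $j$ allows $(u,u')$;
- $i$ is a multiple of 4.

Thus the $o$–$t$ paths in $F_2$ correspond to the choices of one value per occurrence that satisfy each constraint separately.

To define $F_1$, order the occurrences of each variable cyclically. For each occurrence, let $i$ be its upper layer and $i'$ the lower layer of the next occurrence. Build a *ladder* on new nodes $y_1,\dots,y_{N+1},y'_0,\dots,y'_N$ with arcs
$$y_u\to w_{i,u}\to y_{u+1},\qquad y'_{u-1}\to w_{i',u}\to y'_u,\qquad y_u\to y'_u\qquad(1\le u\le N).$$
Its entry is $y_1$ and its exit is $y'_N$. Join the $2m$ ladders in series from $s$ to $o$.

The graph $G$ has $O(mN)$ nodes. Each crossing has one entering and one leaving arc in each of $F_1,F_2$. A *jump* is a passage through a crossing that enters in $F_1$ and leaves in $F_2$.

**Lemma 2.** *The $s$–$t$ paths without jumps are the concatenations of an $s$–$o$ path in $F_1$ and an $o$–$t$ path in $F_2$ that share no crossing. Such a path exists if and only if the CSP is satisfiable.*

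*Proof.* An $s$–$t$ path starts in $F_1$ and ends in $F_2$. Without jumps it can change from $F_1$ to $F_2$ only at $o$. It therefore changes exactly once and never changes back.

If $w_{i,u}$ and $w_{i',u'}$ are deleted from a ladder, its exit is reachable from its entry exactly when $u'\le u$. So an $o$–$t$ path in $F_2$ can be completed exactly when the chosen values never increase along the cyclic orders. This means that all occurrences of each variable have the same value. □

**Theorem 2.** *The negative statements of Theorem 1 hold.*

*Proof.* Let $M_{xy'}$ be a trap of the largest type, with row minimum $M_{xy}$ and column minimum $M_{x'y'}$. All linear costs will be zero, as will all multipliers not mentioned.

Consider first the graph consisting of $s\to v\to t$ and a directed triangle through $v$. Give $v$ multiplier 1. Assign row $x$ to $(s,v)$, column $y'$ to $(v,t)$, and column $y$ and row $x'$ to the triangle arcs at $v$. The only path costs $M_{xy'}$, whereas a walk costs $M_{xy}+M_{x'y'}<M_{xy'}$.

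Now take the graph $G$ above. At each crossing assign $x,y$ to the arcs of $F_1$ and $x',y'$ to the arcs of $F_2$.

For type 3, give every crossing multiplier 1. The paths of cost zero are exactly those without jumps, so Lemma 2 applies.

For type 2 we may assume $M_{xy}=0$, since reversing all arcs transposes the matrices. After scaling, $M_{x'y'}=1$ and $M_{xy'}=1+\delta$ with $\delta>0$. Fix an integer $L\ge1+2/\delta$ and give the crossings of layer $i$ the multiplier $L^i$. A path without jumps costs $\Theta=\sum_{i=1}^{4m}L^i$.

For a path with a jump, consider its last change from $F_1$ to $F_2$. If this occurs at $o$, the rest of the path costs $\Theta$ and an earlier jump costs at least 1. If it occurs in layer $i$, the path costs at least
$$(1+\delta)L^i+\sum_{j>i}L^j=\Theta+\delta L^i-\sum_{j<i}L^j\ \ge\ \Theta+\tfrac12\delta L^i\ \ge\ \Theta+1 .$$
So $z^*=\Theta$ if the CSP is satisfiable, and $z^*\ge\Theta+1$ otherwise. The costs have $O(m)$ bits, which proves NP-hardness. A $(1+\varepsilon)$-approximation with $\varepsilon=L^{-4m-1}$ separates the two cases. Here $\log_2(1/\varepsilon)$ is proportional to $m$, and the remaining claims follow. □

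**Theorem 3.** *Under ETH there is a constant $c_1>0$ such that, for every integer $\rho\ge1$, no algorithm approximates all $k$-tame instances within $\rho$ in time $2^{c_1k/\rho}n^{O(1)}$.*

*Proof.* Use the graph $G$ with $N=3$, so that $n=O(m)$. Set all linear costs to 1, the interaction cost of every jump to $k=\rho n$, and all other interaction costs to zero. The instance is $k$-tame. Paths without jumps cost less than $n$ and all other paths cost more than $\rho n$. The algorithm would decide the CSP in time $2^{c_1n}n^{O(1)}$, which is impossible for small $c_1$. □

## 3 The tame adjacent quadratic shortest path problem

For two visits $i,j$ of a walk, let $g(i,j)$ be the total cost of the visits strictly between them. If $i<j$ and $v_i=v_j$, put $\Delta_{ij}=p(a_i,b_j)-p_i-p_j$. We call $(i,j)$ a *conflict* if $\Delta_{ij}>g(i,j)$.

**Lemma 3.** *From an $s$–$t$ walk $W$ one can compute in polynomial time an $s$–$t$ path of cost*
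$$p(W)+\sum_{(i,j)\in J}\bigl(\Delta_{ij}-g(i,j)\bigr),$$
*where $J$ is a set of pairs $i<j$ with $v_i=v_j$ and pairwise disjoint intervals $[i,j]$. The path either equals $W$ or has fewer visits.*

*Proof.* Start with the first visit. At visit $i$, let $j$ be the last visit to $v_i$, use the passage $(a_i,b_j)$, and continue with visit $j+1$. Let $J$ consist of the pairs with $j>i$ that arise. □

In the rest of this section the instance is $k$-tame with $k\ge1$. Order walks by cost, then by number of visits, then lexicographically as sequences of passages. Denote this order by $\prec$, and let $P$ be the least $s$–$t$ path. We shall cut $P$ recursively into pieces, each of which is the least path in one of $2^{O(k)}n^{O(1)}$ explicit classes.

A visit $i$ *covers* a visit $j\ne i$ of the same walk if $v_j\notin\{s,t\}$ and
$$g(i,j)+p_j<kp_i .$$
The visits covered by $i$ have total cost at most $kp_i$ on each side of $i$.

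The first and last visits of a path $Q$ are its *ends*, and the others form its *interior*. For a path with non-empty interior, let $T(Q)$ be the cost of the interior. Let $B(Q)$ be the set of nodes of those interior visits that cover an end. Both depend on $Q$ alone.

Suppose in addition that $Q$ is a subpath of $P$. For a visit $i$ of $P$ not in the interior of $Q$, let $d(i)$ be the total cost of the visits strictly between $i$ and that interior. Let $\mathcal N(Q)$ consist of the interior of $Q$ and all visits with $d(i)<T(Q)$. If $Q$ is a subpath of $Q^+$, then $\mathcal N(Q)\subseteq\mathcal N(Q^+)$, since passing to $Q^+$ does not increase distances or decrease $T$.

**Lemma 4.** *Every subpath $Q$ of $P$ with non-empty interior has an interior visit that is covered by at most $6k+2$ visits of $\mathcal N(Q)$.*

*Proof.* Write $T=T(Q)$. If $T=0$, the visits of $\mathcal N(Q)$ cost zero and cover nothing. Otherwise choose an interior visit $j$ with probability $p_j/T$. A visit $i$ covers $j$ with probability at most $2kp_i/T$. The visits of $\mathcal N(Q)$ are consecutive, and without the first and the last they cost at most $3T$. So the expected number covering $j$ is at most $6k+2$. □

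Split $P$ at such a visit into two subpaths, both having that visit as an end. Continue recursively until only paths with two visits remain. All paths that arise, including $P$, are called *pieces*. An end of a piece $Q$ is a visit to $s$ or $t$, or it was used to split a piece containing $Q$. Hence, if $Q$ has non-empty interior,
$$\text{at most }12k+4\text{ visits of }\mathcal N(Q)\text{ cover an end of }Q.\tag{1}$$

Visits beyond $\mathcal N(Q)$ may cover an end as well. We control them by hashing. Let $\mathcal H$ be a family of $O(n^2)$ maps $h:V\to\{1,\dots,k\}$ such that any two distinct nodes have the same image under at most a $1/k$ fraction of the maps. Such a family can be listed in polynomial time [4].

The *signature* of a path $Q$ under $h$ is the vector $\sigma$ with
$$\sigma_e=\Bigl\lceil\frac{k}{T(Q)}\sum_{j\text{ interior},\ h(v_j)=e}p_j\Bigr\rceil\qquad(e=1,\dots,k),$$
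and $\sigma=0$ if $T(Q)=0$. Its entries sum to at most $2k$, so there are at most $\binom{3k}{k}\le8^k$ signatures.

For a piece $Q$ with signature $\sigma$ under $h$, a visit $i$ of $P$ outside $Q$ is a *threat* if
$$d(i)<kp_i\quad\text{and}\quad d(i)<\sigma_{h(v_i)}T(Q).$$
The first inequality says that $i$ covers the nearer end of $Q$.

**Lemma 5.** *For every piece $Q$ with non-empty interior there is an $h\in\mathcal H$ for which $|B(Q)|$ plus the number of threats is at most $20k+4$.*

*Proof.* Write $T=T(Q)$. By (1), the nodes of $B(Q)$ and the threats with $d(i)<T$ number at most $12k+4$ together. If $T=0$ there are no threats, so assume $T>0$.

Choose $h$ uniformly at random. For a visit $i$ outside $Q$, the node $v_i$ differs from all nodes of $Q$, and so
$$\mathbb E\,\sigma_{h(v_i)}\le1+\frac kT\sum_{j\text{ interior}}\frac{p_j}{k}=2 .$$
Fix an integer $\nu\ge0$ and consider the visits with $2^\nu T\le d(i)<2^{\nu+1}T$ and $d(i)<kp_i$. Each costs more than $2^\nu T/k$, so there are at most $k$ of them on each side of $Q$. Each is a threat only if $\sigma_{h(v_i)}>2^\nu$, which has probability at most $2^{1-\nu}$ by Markov's inequality. The expected number of threats with $d(i)\ge T$ is therefore at most $\sum_{\nu\ge0}2k\cdot2^{1-\nu}=8k$. □

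By the universal sets of Naor, Schulman and Srinivasan [11], one can list in time $2^{O(k)}n^{O(1)}$ a family $\mathcal S$ of subsets of $V$ with the following property. For all disjoint $X,Y\subseteq V$ with $|X|+|Y|\le20k+4$, some $S\in\mathcal S$ contains $X$ and avoids $Y$.

A *key* consists of two passages, a map $h\in\mathcal H$, a signature $\sigma$ and a set $S\in\mathcal S$. A path $Q$ with non-empty interior *fits* the key if it has these passages as its first and last visits, has signature $\sigma$ under $h$, and satisfies $B(Q)\subseteq S$.

**Lemma 6.** *Every piece with non-empty interior is the least path fitting some key.*

*Proof.* Given the piece $Q$, take $h$ from Lemma 5 and let $\sigma$ be the signature of $Q$. Choose $S\in\mathcal S$ containing $B(Q)$ and no node of a threat. Then $Q$ fits the resulting key.

Suppose a path $Q'\prec Q$ also fits it. The ends agree, so $T(Q')\le T(Q)$. Replacing $Q$ by $Q'$ in $P$ gives an $s$–$t$ walk $W\prec P$. We claim that $W$ has no conflict.

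Since $P$ and $Q'$ are paths, a conflict must involve an interior visit $j$ of $Q'$ and a visit $i$ of $P$ outside $Q$, with $v_i=v_j$. Let $l$ be the end of $Q'$ between them. Tameness gives
$$d(i)+g(l,j)=g(i,j)<k\min\{p_i,p_j\}.$$
As $d(i)\ge p_l$, visit $j$ covers $l$. Hence $v_j\in B(Q')\subseteq S$.

On the other hand, $d(i)<kp_i$ and
$$d(i)<kp_j\le\sigma_{h(v_j)}T(Q')\le\sigma_{h(v_i)}T(Q).$$
So $i$ is a threat and $v_i\notin S$. This contradiction proves the claim.

Lemma 3 now turns $W$ into an $s$–$t$ path $P'\preceq W\prec P$, contrary to the choice of $P$. □

**Theorem 4.** *A $k$-tame instance with $k\ge1$ can be solved deterministically in $2^{O(k)}n^{O(1)}$ operations. For fixed $k$ the algorithm is strongly polynomial.*

*Proof.* Store all paths with two visits. In addition keep one slot per key, initially empty, and perform $n$ rounds of the following step.

For every two stored paths such that the last visit of the first is the first visit of the second, glue them along this visit. If the result is a path, offer it to all keys that it fits. Each slot retains the least path offered to it so far.

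By Lemma 6, a piece that has been offered remains stored. A piece with at least three visits is glued from two shorter pieces. By induction, all pieces with at most $r+2$ visits are stored after round $r$. The least stored $s$–$t$ path at the end is therefore $P$.

There are $2^{O(k)}n^{O(1)}$ keys. All tests compare small integer multiples of sums of $O(n)$ passage costs. □

**Corollary 1.** *The bound of Theorem 4 applies in each of the following cases:*

1. *At every node other than $s$ and $t$, the largest passage cost is at most $k$ times the smallest.*
2. *All linear costs are at least 1 and all interaction costs are at most $k$.*

*Proof.* In the first case $\Delta\le p(a,b')$. In the second, $\Delta\le q_{ab'}\le k$, and all passages through nodes other than $s,t$ cost at least 1. □

The detour problem of [3] asks for a path without forbidden transitions whose length exceeds the distance from $s$ to $t$ by at most $k$. It falls under the second case if arcs cost 1 and forbidden transitions cost $k+1$. Theorem 4 is more general, because it limits only the individual penalties and not their sum.

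## 4 Approximation schemes

We first trade accuracy for time on tame instances, and then turn to weakly tame ones.

### 4.1 A truncation scheme

**Theorem 5.** *For every $\rho\ge1$, a $k$-tame instance with $k\ge1$ can be approximated within $\rho$ in time $2^{O(k/\rho)}n^{O(1)}$.*

*Proof.* Let $\alpha(a)$ be the least cost of a passage starting with $a$, and $\omega(b)$ the least cost of a passage ending with $b$. Put
$$u_k(a,b)=\alpha(a)+\omega(b)+k\min\{\alpha(a),\omega(b)\}.$$
An instance is $k$-tame exactly when $p\le u_k$.

Let $k'=\lceil k/\rho\rceil$ and $p'=\min\{p,u_{k'}\}$. Since $u_{k'}(a,b)\ge\max\{\alpha(a),\omega(b)\}$, the costs $p'$ have the same minima $\alpha,\omega$ as $p$. Hence they are $k'$-tame. From $p\le u_k\le\rho u_{k'}$ we obtain $p'\le p\le\rho p'$. Now apply Theorem 4 to $p'$. □

By Theorem 3, the exponent is optimal up to a constant factor under ETH.

### 4.2 A scheme for weakly tame instances

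In a weakly tame instance an expensive visit can conflict with any number of nearby visits of cost zero, and the argument of Section 3 breaks down. Instead we protect most visits against conflicts and charge a penalty for the others.

**Theorem 6.** *For $k\ge1$ and $0<\varepsilon\le\frac12$, a weakly $k$-tame instance can be approximated within $1+\varepsilon$ in time $(kn/\varepsilon)^{O(k\log(k/\varepsilon))}$.*

*Proof.* **Rounding.** Let $Z$ be the cost of a cheapest $s$–$t$ walk. Lemma 3 turns this walk into a path of cost at most $(1+k)Z$, so $Z\le z^*\le(1+k)Z$. If $Z=0$ we are done.

Otherwise put $\eta=\varepsilon Z/n$ and $\hat p=\lfloor p/\eta\rfloor+1$. The costs $\hat p$ are positive integers with $p<\eta\hat p\le p+\eta$. They are weakly $k$-tame, because
$$\hat p(a,b')<\hat p(a,b)+\hat p(a',b')+k\max\{\hat p(a,b),\hat p(a',b')\}+1$$
and all terms are integers.

An optimal path $P$ for $p$ satisfies $\eta\hat p(P)\le(1+\varepsilon)z^*$ and $\hat p(P)\le U:=\lceil(1+k)n/\varepsilon\rceil+n$. It suffices to find a path of rounded cost at most $(1+\varepsilon)\hat p(P)$, and to run the whole procedure with $\varepsilon/3$. From now on we write $p$ for $\hat p$.

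**Guarded visits.** In a walk, visit $i$ occupies the time interval $[\tau_{i-1},\tau_i]$, where $\tau_i=p_1+\dots+p_i$. A *record* is a triple $(v,x,y)$ with $v\in V$ and integers $0\le x<y\le U$. Its *zone* is the open interval
$$\bigl(x-k(y-x),\ y+k(y-x)\bigr).$$
The record of visit $i$ is $(v_i,\tau_{i-1},\tau_i)$.

We apply Vitali's covering argument to a set $X$ of visits of $P$. Select pairwise disjoint zones greedily, in order of decreasing length. Every zone of $X$ lies in the threefold enlargement of a selected one. So the selected visits carry at least a fraction $1/(6k+3)$ of the cost of $X$.

Start with all visits of $P$ and repeat this on the unselected visits, for $D=\lceil(6k+3)\ln(k/\varepsilon)\rceil$ rounds in total. Call the selected visits *guarded*. Every time lies in at most $D$ zones of guarded visits, and the unguarded visits cost at most $(\varepsilon/k)\,p(P)$.

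**The auxiliary graph.** Its nodes are the triples $(a,\tau,R)$, where $a$ is an arc, $\tau\in\{0,\dots,U\}$, and $R$ is a set of at most $D$ records whose zones contain $\tau$. For a passage $(a,b)$ through $v$ and $\tau'=\tau+p(a,b)$, there is an arc from $(a,\tau,R)$ to $(b,\tau',R')$ if:

1. every record whose zone contains both $\tau$ and $\tau'$ lies in both or in neither of $R,R'$;
2. every record in $R\cup R'$ with node $v$ equals $(v,\tau,\tau')$.

The arc has length $p(a,b)$ if $(v,\tau,\tau')\in R$, and $(1+k)p(a,b)$ otherwise. The graph has size $(kn/\varepsilon)^{O(D)}$. We compute a shortest route from a node with the dummy arc at $s$ and time 0 to a node with the dummy arc at $t$.

The path $P$ gives such a route if we take, at each time $\tau_i$, the records of the guarded visits whose zones contain $\tau_i$. Its length is at most $(1+\varepsilon)p(P)$.

Conversely, a route gives an $s$–$t$ walk with sets $R_0,R_1,\dots$. Suppose visit $i$ is charged only $p_i$. By condition 1, its record lies in $R_j$ whenever $\tau_j$ is in its zone. If another visit $j$ has $g(i,j)<kp_i$, then $\tau_{j-1}$ or $\tau_j$ is in that zone. Since times strictly increase, condition 2 gives $v_j\ne v_i$.

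Apply Lemma 3 to this walk. For a pair $(i,j)\in J$, let $e\in\{i,j\}$ be a visit of larger cost, so that $\Delta_{ij}\le kp_e$. If $e$ was charged only $p_e$, then $g(i,j)\ge kp_e$, and the pair adds no cost. Otherwise its surcharge $kp_e$ pays for $\Delta_{ij}$. The pairs in $J$ are disjoint, so the resulting path costs at most the length of the route. □

## 5 The classification

*Proof of Theorem 1.* The negative statements are Theorem 2. For type 0, Lemma 1 shows that no walk has a conflict, so Lemma 3 turns a cheapest walk into an optimal path. This is the argument of [15]. For types 1 and 2, combine Lemma 1 with Theorems 4 and 6, respectively. □

**Corollary 2.** *Fix $\Gamma$ of type 2. Instances with integer costs at most $C\ge1$ can be solved in time $(nC)^{O(\log nC)}$, but not in time $(nC)^{O(1)}$ unless FPT = W[1].*

*Proof.* We have $z^*\le2nC$, so Theorem 6 with $\varepsilon=1/(2nC+1)$ gives an optimal path. The instances in the proof of Theorem 2 have $C=2^{O(m)}$ after clearing denominators. □

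The hardness for type 2 relies on multipliers of many different sizes. Without them we obtain a dichotomy, which is a weighted and directed counterpart of Szeider's theorem [14].

**Theorem 7.** *Fix $\Gamma$ and restrict all multipliers to $\{0,1\}$, leaving the linear costs arbitrary. Then AQSPP($\Gamma$) is polynomially solvable if $\Gamma$ has type at most 2. Otherwise it is NP-hard to decide whether $z^*=0$.*

*Proof.* The reduction for type 3 uses only the multipliers 0 and 1.

For the other types, scale all costs so that the entries of $\Gamma$ are integers at most $K$, where $K\ge1$. Call a visit *paid* if its interaction cost is positive. By the proof of Lemma 1, a conflict involves a paid visit and has excess at most $K$. So fewer than $K$ paid visits lie between its two visits.

Consider the walks in which no paid visit shares its node with a visit separated from it by fewer than $K$ paid visits. They include all paths and have no conflicts. By Lemma 3 it suffices to find a cheapest one.

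To do so, attach to each arc two lists of length $K$, padded with blanks. They hold the nodes of the previous paid visits and a guess of the nodes of the next ones. An unpaid passage is allowed if its node is in neither list, and it leaves both lists unchanged. A paid passage is allowed if its node heads the second list and is not in the first. That node then replaces the oldest entry of the first list, and a new guess is appended to the second. This is a shortest path problem of size $n^{O(K)}$. □

## 6 Conclusion

We have classified the AQSPP on general digraphs for every finite set of scalable non-negative cost matrices. Inapproximability, which was known for particular instances [7, 12], arises only if a positive entry shares its row with one zero and its column with another. Every other finite set admits a strongly polynomial algorithm or a polynomial-time approximation scheme.

The results are theoretical, and we have not implemented the algorithms. A gap of a factor $\log\log(1/\varepsilon)$ remains in the exponent for type 2. The classification for undirected graphs is also open. There, matching techniques solve some cases of type 3, so the boundaries will be different.
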